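\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\title{\LARGE \bf Change Detection under Arbitrary Dependence:\\ How Much Background Data Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb}
\usepackage[ruled,algosection]{algorithm2e}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\ESADD}{\operatorname{ESADD}}
\newcommand{\esssup}{\operatorname{esssup}}

\begin{document}
\maketitle

\begin{abstract}
Kernel change detectors use a record of background data in place of a model of normal behavior. For dependent observations, their guarantees rely on known mixing rates. We remove this assumption and determine the cost in background data. We describe a cumulative sum of recurrence times whose false alarm rate is at most $1/\gamma$ for every stationary process. Suppose the kernel mean embeddings of the post- and pre-change processes have Kullback-Leibler rate at least $I$, and let $H$ be the information rate of the post-change process seen through the kernel. With $\gamma^b$ background observations and $b>1+H/I$, the delay is at most $(1+o(1))\log\gamma/I$, although the algorithm knows neither process. No detector can guarantee a smaller delay, and none can guarantee this delay when $b<1+H/I$. On finite alphabets we also find the trade-off below the threshold: the optimal delay is $\gamma^{1-bI/(H+I)+o(1)}$ for $1<b<1+H/I$, and $\gamma^{1-o(1)}$ for $b<1$. One algorithm is optimal in all three ranges.
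\end{abstract}

\section{Introduction}
A change detector watches a stream of observations and should raise an alarm soon after their law changes, but rarely otherwise. Often the law of normal behavior is unknown, and all that is available is a long record of it. This paper asks how long that record must be if nothing is assumed about the dependence within it.

When both laws are known and the observations are independent, the Cumulative Sum (CUSUM) algorithm \cite{page} is optimal \cite{lorden,moustakides}. At a false alarm rate of $1/\gamma$, its delay is asymptotically $\log\gamma$ divided by the Kullback-Leibler divergence. Analogous results hold for known dependent models \cite{lai,fuh}.

Flynn and Yoo \cite{flynn} replaced the likelihood ratio by a kernel comparison with background data, and asked whether their Kernel CUSUM extends to dependent observations. Extensions now exist for Markov chains, hidden Markov models and mixing processes \cite{chentang,zhang,chenmixing}. In each of them the false alarm bound depends on mixing constants, which a user without a model is unlikely to know.

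We introduce the Recurrence CUSUM (Algorithm \ref{algo}), which needs no such constants. It rests on Kac's observation \cite{kac} that, in any stationary process, the time since a pattern last occurred can stand in for the reciprocal of its probability. Our main results (Theorems \ref{thm:upper} and \ref{thm:lower}) show that it reaches the optimal delay with the smallest possible power of $\gamma$ in background data.

The answer is simplest on a finite alphabet. Let $H$ be the entropy rate after the change, and suppose the divergence rate is at least $I$. With $\gamma^b$ background observations, the best delay that can be guaranteed is
\begin{equation}\label{eq:phases}
\begin{cases}
\gamma^{1-o(1)}, & b<1,\\
\gamma^{1-bI/(H+I)+o(1)}, & 1<b<1+H/I,\\
(1+o(1))\log\gamma/I, & b>1+H/I.
\end{cases}
\end{equation}
Thus the entropy, which plays no part when the laws are known, decides whether the delay is logarithmic or polynomial. For general normalized kernels, including the Gaussian kernel, both thresholds remain sharp with a mutual information rate in place of $H$.

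Section \ref{sec:cusum} sets out the problem, and Section \ref{sec:embed} defines $H$ and $I$ and discusses earlier work. The algorithm is analyzed in Section \ref{sec:algo}. The lower bounds are proved in Section \ref{sec:lower}.

\section{Change Detection with Background Data}\label{sec:cusum}
Observations take values in a standard Borel space $\X$. The detector is given the \emph{background} $y=(x_{1-N},\dots,x_0)$ and then monitors $x_1,x_2,\dots$. Under $\PP_\infty$ the whole record is a stretch of a stationary process with law $P$. Under $\PP_t$, $t\ge1$, the observations $x_t,x_{t+1},\dots$ are replaced by an independent stationary process with law $Q$. We write $P_m,Q_m$ for the laws of $m$ consecutive observations.

A detector is a stopping time $T\ge1$, possibly randomized. We call it \emph{valid} at level $\gamma$ if, for every stationary $P$,
\begin{equation}\label{eq:valid}
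\PP_\infty(T\le t)\le t/\gamma\quad\text{for all }t\ge1.
\end{equation}
For its own pre-change law, the CUSUM with threshold $\log\gamma$ satisfies this inequality. It implies that the average run length $\E_\infty[T]$ is at least $\gamma/2$. It also excludes rules that obtain a long average run from a small chance of never stopping \cite{mei}.

Delay is measured by Lorden's criterion \cite{lorden}, given the background:
$$
\ESADD=\sup_{t\ge1}\esssup\E_t[(T-t)^+\mid y,x_1,\dots,x_{t-1}].
$$
The essential supremum is over $x_1,\dots,x_{t-1}$, so $\ESADD$ is a random variable depending on $y$. Markov's inequality shows that if $\PP_t(T<t+n)\le\eta^2$ for some $t$, then
\begin{equation}\label{eq:markov}
\Pr\big(\ESADD\ge(1-\eta)n\big)\ge1-\eta .
\end{equation}
Throughout, $L=\log\gamma$ and $\gamma\to\infty$.

To bound an expected delay we need a condition on the post-change law. Call $Q$ \emph{decoupled} if there is a constant $c$ such that $Q(E\cap F)\le c\,Q(E)Q(F)$ whenever $E$ depends on $(x_i)_{i\le0}$ and $F$ on $(x_i)_{i\ge1}$. This holds for i.i.d.\ sequences. It also holds for stationary hidden Markov models with finitely many states and arbitrary emissions, with $1/c$ the smallest positive stationary probability.

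It matters that the background and the stream form one record. If they were independent, the stationary law $(P+Q)/2$ would imitate a change at time $1$ with probability $1/4$. A similar imitation gives the first line of \eqref{eq:phases}.

\begin{prop}\label{prop:short}
Let $N=o(\gamma)$ and $n=o(\gamma)$. For all stationary $P,Q$ and all valid detectors, $\ESADD\ge n/2$ with probability tending to one.
\end{prop}
\begin{proof}
The proof is deferred to the appendix.
\end{proof}

\section{Kernel Embeddings of Processes}\label{sec:embed}
Fix a probability measure $\nu$ on $\X$ and a measurable kernel $k\ge0$, normalized so that $\int k(x,z)\nu(dz)=1$ for every $x$. The reader may keep two cases in mind.
\begin{itemize}
\item For the \emph{Kronecker kernel}, $\X$ is finite, $\nu$ is uniform and $k(x,z)=|\X|\,1\{x=z\}$.
\item For the \emph{Gaussian kernel}, $\X=\mathbb{R}^d$, $\nu$ is standard normal and $k(x,z)=e^{-\|x-z\|^2/2}/e^{-\|z\|^2/2}$.
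\end{itemize}
For $x,z\in\X^m$ put $k_m(x,z)=\prod_{i}k(x_i,z_i)$. The kernel mean embedding \cite{gretton} of $P_m$ is
$$
\hat P_m(z)=\int k_m(x,z)\,P_m(dx),
$$
which is a probability density with respect to $\nu^m$. Define $\hat Q_m$ in the same way.

Let $(x_i)$ have the ergodic law $Q$. Given this sequence, draw each $z_i$ independently from the density $k(x_i,\cdot)$. We call $z$ the \emph{partner} of $x$. The sequence $(x_i,z_i)$ is stationary and ergodic, and $z_1^m=(z_1,\dots,z_m)$ has density $\hat Q_m$. We assume throughout that $u=\E[\log k(x_1,z_1)]$ is finite. For the Gaussian kernel this asks for a finite second moment. By the ergodic theorem and Proposition \ref{prop:barron}, almost surely
\begin{equation}\label{eq:aep}
\tfrac1m\log k_m(x_1^m,z_1^m)\to u,\quad
\tfrac1m\log\hat Q_m(z_1^m)\to h,
\end{equation}
where $h=\lim_m\frac1m\E[\log\hat Q_m(z_1^m)]\in[0,u]$. The difference
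$$H=u-h$$
is the mutual information rate between $x$ and $z$.

We say that $P$ has \emph{divergence at least $I$} if, for every $\epsilon>0$,
\begin{equation}\label{eq:div}
\lim_{m\to\infty}\Pr\big(\hat P_m(z_1^m)\le e^{-m(I-\epsilon)}\hat Q_m(z_1^m)\big)=1 .
\end{equation}
For the Kronecker kernel $z=x$, so $H$ is the entropy rate of $Q$ and \eqref{eq:div} concerns the ordinary likelihood ratio. We set
$$\theta=I/(H+I).$$

\begin{example}
Take the change in variance from $\mathcal N(1,1)$ to $\mathcal N(1,4)$ considered in \cite{flynn}, with the Gaussian kernel. The embeddings are the densities of $\mathcal N(1,2)$ and $\mathcal N(1,5)$. Hence $I=\frac34-\frac12\log\frac52\approx0.292$ and $H=\frac12\log5\approx0.805$. To guarantee the delay $L/I$ for all stationary backgrounds with this divergence, the critical record length is $\gamma^{1+H/I}\approx\gamma^{3.76}$.
\hfill$\blacksquare$
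\end{example}

The algorithm does not know $Q$, so it uses a universal density in place of $\hat Q_m$. For each $r\ge1$ fix a countable algebra generating the Borel sets of $\X^r$. Let $\V_r$ be the countable set of rational-valued simple functions on this algebra.

\begin{lem}\label{lem:universal}
There are probability densities $f_m$ with respect to $\nu^m$ such that, for every $Q$ as above, $\liminf_m\frac1m\log f_m(z_1^m)\ge h$ almost surely.
\end{lem}
\begin{proof}
This is a standard mixture construction (compare \cite{bryabko}). The appendix gives the details.
\end{proof}

\subsection{Other related work}
For independent data, kernel detectors with minimax delay up to logarithmic factors are given in \cite{kalinke}. For dependent data, the kernel detectors of \cite{chentang,zhang,chenmixing} have delay $O(L)$ under uniform ergodicity or summable $\phi$-mixing. Under geometric $\alpha$-mixing the bounds of \cite{chenmixing} give $O(L^2)$. Those papers use much shorter backgrounds than ours. Proposition \ref{prop:short} shows that this is impossible under stationarity alone.

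Jacob and Bansal \cite{jacob} put a universal code into the CUSUM in place of the post-change law, with the pre-change law known. Malik and Bansal \cite{malik} also estimate an i.i.d.\ pre-change law. Our prior plays the role of their code.

The use of recurrence times and match lengths to estimate entropy and divergence goes back to \cite{wz89,ow,zm}; see \cite{dk} for approximate matches. The closest precedent we know for our threshold is the work of Wyner and Ziv \cite{wz96}, in which an entropy governs the training length for a classification problem. Ryabko \cite{dryabko} proved that one cannot consistently decide whether two ergodic samples have the same law.

Thresholding a statistic whose mean at time $t$ is at most $t$ is the principle behind Shiryaev-Roberts rules and e-detectors \cite{shin}. Our lower bound uses the fact, familiar from channel resolvability \cite{hanverdu}, that a random codebook with rate below the mutual information does not reproduce the output law. To our knowledge, neither the threshold $1+H/I$ nor the trade-off \eqref{eq:phases} has appeared before.

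\section{The Recurrence CUSUM Algorithm}\label{sec:algo}
A \emph{pattern} of length $m$ is a measurable set $B\subseteq\X^m$. It \emph{occurs at time $j$} if $(x_{j-m+1},\dots,x_j)\in B$. The algorithm uses a fixed probability distribution $\mu$ on patterns. To sample from $\mu$, draw $m$ with probability proportional to $m^{-2}$, and then choose one of two kinds of pattern with equal probability.
\begin{itemize}
\item A \emph{ball} $\{x:k_m(x,z)\ge e^w\}$. Here $z$ has density $f_m$, and the integer $w$ has probability proportional to $(1+w^2)^{-1}$.
\item A \emph{half-space} $\{x:\sum_{i=1}^{m-r+1}v(x_i^{i+r-1})\ge0\}$. Here $v\in\V_r$ is the $j$th element of $\bigcup_r\V_r$ with probability $2^{-j}$.
\end{itemize}
Half-spaces are needed only for Proposition \ref{prop:hmm}.

Put $M=\lfloor N/2\rfloor$, and ignore patterns longer than $M$. Let $\tau_t(B)$ be the last time in $(-M,t]$ at which $B$ occurs, with $\tau_t(B)=-M$ if there is none. Whenever a pattern occurs, Algorithm \ref{algo} adds its prior weight multiplied by the time since it was last seen.

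\begin{algorithm}[t]
\caption{Recurrence CUSUM\label{algo}}
\DontPrintSemicolon
\textbf{input:} Level $\gamma$, background $y$, data $x_1,x_2,\dots$\\
\textbf{initialize} $R_0=0$\\
\textbf{for} $t=1,2,\dots$ \textbf{do}\\
\quad $\Delta_t=\int 1\{B\text{ occurs at }t\}\,(t-\tau_{t-1}(B))\,\mu(dB)$\\
\quad $R_t=R_{t-1}+\Delta_t$\\
\quad \textbf{if} $R_t\ge\gamma$ or $t\ge\gamma$ \textbf{then} set $T=t$ and \textbf{exit}\\
\textbf{end}
\end{algorithm}

To see why this should work, consider the Kronecker kernel, whose nonempty balls are single words. A post-change word of length $m$ has prior weight about $e^{-mH}$. Under $P$ it recurs no more often than about once in $e^{m(H+I)}$ steps. The product of these two numbers is $e^{mI}$, the size of the likelihood ratio. However, the background cannot reveal a recurrence time longer than $N$. At the length where $e^{m(H+I)}=N$, each word contributes about $N^\theta$. If this is less than $\gamma$, the sum has to collect $\gamma/N^\theta$ different words.

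\begin{thm}\label{thm:upper}
Algorithm \ref{algo} is valid for every $N$ and $\gamma$.

Let $Q$ be ergodic and decoupled, let $P$ be any stationary law with divergence at least $I>0$, and let $N=\lceil\gamma^b\rceil$. Then for every $\eta>0$, with probability tending to one,
$$
\ESADD\le
\begin{cases}
\gamma^{1-\theta b+\eta}, & 1<b\le1+H/I,\\
(1+\eta)L/I, & b>1+H/I.
\end{cases}
$$
\end{thm}
\begin{proof}
\emph{False alarms.} We have $\Delta_t=\int(\tau_t-\tau_{t-1})\,d\mu$. Fix $B$ and an integer $a\ge1$. If $\tau_t(B)-\tau_{t-1}(B)\ge a$, then $B$ occurs at $t$ and at none of the $a-1$ preceding times. By stationarity, this has the same probability as the event that the first positive time at which $B$ occurs is $a$. These last events are disjoint, so summing over $a$ gives
$$\E_\infty[\tau_t(B)-\tau_{t-1}(B)]\le1 .$$
This is Kac's argument. It follows that $\E_\infty[R_t]\le t$. Since $R_t$ is nondecreasing, for $t<\gamma$ we obtain $\PP_\infty(T\le t)=\PP_\infty(R_t\ge\gamma)\le t/\gamma$. For $t\ge\gamma$ the bound \eqref{eq:valid} is trivial.

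\emph{Reduction to one stretch.} The sum $R_t$ telescopes to $\int(\tau_t-\tau_0)\,d\mu$. Hence, for every integer $1\le A\le M$,
\begin{equation}\label{eq:key}
R_t\ge A\,\mu\{B\text{ occurs in }[1,t]\text{ but not in }(-A,0]\}.
\end{equation}
Suppose that some event, depending only on $y$ and on a stretch of $J$ post-change observations, forces $R_t\ge\gamma$ at the end of the stretch whatever the other observations are. Suppose also that its probability tends to one. Its failure probability $\pi(y)$ given $y$ then tends to zero in probability. As $Q$ is decoupled, $j$ successive stretches all fail with conditional probability at most $(c\pi(y))^j$. Therefore, when $c\pi(y)<1$,
\begin{equation}\label{eq:stretch}
\ESADD\le J/(1-c\pi(y)).
\end{equation}
We now construct such an event.

\emph{Typical pairs.} Fix a small $\epsilon>0$. Call $(x,z)\in\X^m\times\X^m$ \emph{typical} if
\begin{gather*}
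|\log k_m(x,z)-mu|\le m\epsilon,\qquad f_m(z)\ge e^{m(h-\epsilon)},\\
\hat Q_m(z)\le e^{m(h+\epsilon)},\qquad \hat P_m(z)\le e^{m(h-I+\epsilon)}.
\end{gather*}
By \eqref{eq:aep}, \eqref{eq:div} and Lemma \ref{lem:universal}, a post-change block and its partner are typical with probability tending to one as $m\to\infty$. Put $w=\lfloor m(u-\epsilon)\rfloor$ and $B_z=\{k_m(\cdot,z)\ge e^w\}$. If $(x,z)$ is typical and $m\ge1/\epsilon$, then $x\in B_z$ and
\begin{align}
Q_m(B_z)&\le e^{-w}\hat Q_m(z)\le e^{-m(H-3\epsilon)},\label{eq:qball}\\
P_m(B_z)&\le e^{-w}\hat P_m(z)\le e^{-m(H+I-3\epsilon)},\label{eq:pball}\\
f_m(z)&\ge e^{-m(H+2\epsilon)}k_m(x,z).\label{eq:weight}
\end{align}

\emph{Accumulating weight.} Let $m\to\infty$ with $m\le M$, and take positive integers $A,n$ such that
\begin{equation}\label{eq:An}
A\le\min\{M,e^{m(H+I-4\epsilon)}\},\quad n-1\le e^{m(H-4\epsilon)}.
\end{equation}
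Cut a stretch of $nm$ post-change observations into blocks $X^1,\dots,X^n$ of length $m$. Let $F_j$ be the set of $z$ for which $(X^j,z)$ is typical, $B_z$ does not occur in $(-A,0]$, and $X^i\notin B_z$ for all $i<j$. These sets are disjoint, because $z\in F_i$ implies $X^i\in B_z$.

Let $z^j$ be the partner of $X^j$. The background is independent of $(X^j,z^j)$. For $i<j$, the joint law of $X^i$ and $(X^j,z^j)$ is at most $c$ times the product of their laws. So \eqref{eq:qball}, \eqref{eq:pball} and \eqref{eq:An} give, uniformly in $j$,
$$
\Pr(z^j\notin F_j)\le o(1)+(1+c)e^{-m\epsilon}.
$$
Consequently the variable
$$
W=\frac1n\sum_{j=1}^n\int_{F_j}k_m(X^j,z)\,\nu^m(dz)\in[0,1]
$$
has mean tending to one, and $\Pr(W\ge1/2)\to1$. Note that $W$ depends only on $y$ and the stretch.

The prior chooses a ball with parameters $(m,w)$ with probability at least a constant times $m^{-4}$. On the event $W\ge1/2$, \eqref{eq:weight} shows that $\bigcup_jF_j$ has mass at least $\frac n2e^{-m(H+2\epsilon)}$ under $f_m$. By \eqref{eq:key}, for large $m$ the statistic at the end of the stretch satisfies
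\begin{equation}\label{eq:gain}
R_t\ge A\,n\,e^{-m(H+3\epsilon)}.
\end{equation}

\emph{Choice of parameters.} If $b>1+H/I$, take
$$
m=\Big\lceil\frac{L}{I-8\epsilon}\Big\rceil,\quad A=\lfloor e^{m(H+I-4\epsilon)}\rfloor,\quad n=1.
$$
For small $\epsilon$ we eventually have $A\le M$, so \eqref{eq:An} holds. The right side of \eqref{eq:gain} is at least $\frac12e^{m(I-7\epsilon)}\ge\gamma$.

If $1<b\le1+H/I$, so that $H>0$, take
$$
m=\Big\lceil\frac{\log M}{H+I-4\epsilon}\Big\rceil,\quad A=M,\quad
n=\Big\lceil\frac{\gamma e^{m(H+3\epsilon)}}{M}\Big\rceil .
$$
Since $b>1$, for small $\epsilon$ we have $\gamma e^{7m\epsilon}/M\to0$, so \eqref{eq:An} holds. The right side of \eqref{eq:gain} is again at least $\gamma$, and $nm\le\gamma^{1-\theta b+O(\epsilon)}$.

In both cases, apply \eqref{eq:stretch} with $J=nm$ and take $\epsilon$ small in terms of $\eta$.
\end{proof}

When $n=1$, decoupling is used only in \eqref{eq:stretch}. So for $b>1+H/I$ and any ergodic $Q$, the alarm comes within $(1+\eta)L/I$ steps with probability tending to one.

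If the background happens to be decoupled, the same algorithm needs less data and attains the divergence of the laws themselves.

\begin{prop}\label{prop:hmm}
Let $P$ and $Q$ be decoupled, let $Q$ be ergodic, and suppose that $D=\limsup_r\frac1r\KL(Q_r,P_r)$ lies in $(0,\infty)$. If $N=\lceil\gamma^b\rceil$ with $b>1$, then for every $\eta>0$ Algorithm \ref{algo} has $\ESADD\le(1+\eta)L/D$ with probability tending to one.
\end{prop}
\begin{proof}
Let $c$ be a decoupling constant for both laws and fix $\epsilon\in(0,D/2)$. By Proposition \ref{prop:dv}, after adding a rational constant, there are $r$ and $v\in\V_r$ with
$$\E_Q[v]>0,\qquad c\,\E_P[e^v]\le e^{-r(D-\epsilon)}.$$
Let $B$ be the half-space of $v$ with length $m=\lceil L/(D-2\epsilon)\rceil$. Ergodicity gives $Q_m(B)\to1$. Split the sum defining $B$ into $r$ sums over non-overlapping blocks. H\"older's inequality and decoupling give
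\begin{align*}
P_m(B)&\le\E_P\exp\Big(\frac1r\sum_i v(x_i^{i+r-1})\Big)\\
&\le(c\,\E_P[e^v])^{(m-r+1)/r}\le e^{-(m-r+1)(D-\epsilon)}.
\end{align*}
Put $A=\lceil\gamma/\mu(\{B\})\rceil=O(\gamma L^2)$. Then $A\le M$ eventually and $AP_m(B)\to0$. The claim follows from \eqref{eq:key} and \eqref{eq:stretch} with $J=m$.
\end{proof}

For hidden Markov models, $L/D$ is the first-order delay of the CUSUM that knows both models \cite{fuh}. Proposition \ref{prop:short} shows that no valid detector attains it with $b<1$.

\section{Lower Bounds}\label{sec:lower}
We now show that the additional factor $\gamma^{H/I}$ in Theorem \ref{thm:upper} is necessary. This is so even if $Q$ is i.i.d.\ and known, and the background differs from a known i.i.d.\ sequence at only a small fraction of times.

Let $Q$ be i.i.d.\ with marginal $p_1$ and $H>0$, and let $I>0$. Fix a distribution $p_0$ whose embedding satisfies $\KL(\hat p_1,\hat p_0)>I$. For the Kronecker and Gaussian kernels a suitable point mass always qualifies.

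\begin{thm}\label{thm:lower}
Let $b>0$, $N=\lceil\gamma^b\rceil$ and $\eta\in(0,1)$. Define $d(\gamma)$ in any of the following ways.
\begin{itemize}
\item[(a)] $d(\gamma)=(1-\eta)L/I$, for any $b$.
\item[(b)] $d(\gamma)=(1+\zeta)L/I$, if $b<1+H/I$. Here $\zeta>0$ is a constant depending only on $k,p_1,I$ and $b$.
\item[(c)] $d(\gamma)=\gamma^{1-\theta b-\eta}$, if $1<b<1+H/I$ and $k$ is the Kronecker kernel.
\end{itemize}
For every family $(T_\gamma)$ of valid detectors there is a stationary ergodic $P$, with divergence at least $I$, such that
$$\Pr(\ESADD\ge d(\gamma))\ge1-\eta$$
for all sufficiently large $\gamma\in\{2,4,8,\dots\}$.
\end{thm}

The law $P$ does not depend on $\gamma$. It occasionally plays a file from a fixed library, and the files were originally sampled from $Q$. The library is too small to reduce the divergence below $I$. Yet it is so large that the background misses most files of the relevant length, and an unseen file looks exactly like a change.

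\subsection{Construction}
The construction uses a number $\beta>0$, integers $n_i$, and a large integer $i_0$. For $i\ge i_0$ put
$$
K_i=\lfloor e^{\beta i}/n_i\rfloor,\qquad \rho_i=e^{-i}/n_i .
$$
The \emph{library} $\omega$ contains $K_i$ files of class $i$, each of length $n_i$. All their entries are drawn independently from $p_1$.

Given $\omega$, concatenate i.i.d.\ \emph{items}. With probability $\rho_i$ an item is a uniformly chosen file of class $i$. With the remaining probability it is one fresh sample from $p_0$. The mean item length $\bar n$ satisfies
\begin{equation}\label{eq:nbar}
1\le\bar n\le1+\textstyle\sum_{i\ge i_0}e^{-i}.
\end{equation}
The label of the current item and the position within it form an irreducible, aperiodic, positive recurrent Markov chain, whose law does not depend on $\omega$. The stationary probability of a state is the probability of its label divided by $\bar n$. Running this chain in equilibrium defines a stationary ergodic law $P^\omega$.

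Write $\lambda_l(x,z)=k_l(x,z)/\hat Q_l(z)$. If $z$ is the partner of $x\sim Q_l$, then $\log\lambda_l$ is a sum of $l$ i.i.d.\ terms with mean $H$, and $\E[1/\lambda_1]\le1$. Whenever $\beta<H/I$, we fix numbers $\beta I<H_1<H_2<H$. Chernoff's bound then gives $\xi\in(0,I)$, with $\xi\le H_2-H_1$, such that for a partner pair
\begin{equation}\label{eq:chernoff}
\Pr(\lambda_l\le e^{lH_2})\le e^{-2\xi l}\quad\text{for all }l\ge1.
\end{equation}

At level $\gamma$ we shall use the class $i(\gamma)=\lceil\sigma L\rceil$, where $\sigma\in(0,1)$. The parameters are chosen so that
\begin{gather}
\sigma(1+\beta)>b,\qquad \lim_{i}\frac{\log n_i}{i}<\min\Big\{\beta,\frac1\sigma-1\Big\},\label{eq:par1}\\
\liminf_{\gamma}\ n_{i(\gamma)}/d(\gamma)>1.\label{eq:par2}
\end{gather}
The choices in the three cases are as follows.
\begin{itemize}
\item[(a)] Take $\beta=b$, $n_i=\lfloor(1-\eta/2)i/I\rfloor$, and $\sigma$ close to $1$.
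\item[(b)] Take $\max\{0,b-1\}<\beta<H/I$, $\zeta=\xi/(2I)$, $n_i=\lfloor i/(I-\xi/2)\rfloor$, and $\sigma$ close to $1$.
\item[(c)] We may assume $\eta<1-\theta b$. Take $\sigma=\theta b+\eta/4$. Since $\sigma(1+H/I)=\sigma/\theta>b$, there is $\beta<H/I$ with $\sigma(1+\beta)>b$. Take $n_i=\lfloor e^{\kappa i}\rfloor$, where $\sigma(1+\kappa)=1-\eta/4$. Then $0<\kappa<\beta$ because $b>1$, and $n_{i(\gamma)}$ has order $\gamma^{1-\theta b-\eta/2}$.
\end{itemize}

\subsection{The library preserves the divergence}
\begin{lem}\label{lem:div}
If $i_0$ is large enough, then $P^\omega$ has divergence at least $I$ with probability at least $1/2$ over $\omega$.
\end{lem}
\begin{proof}
Let $z_1,z_2,\dots$ be i.i.d.\ with density $\hat p_1$ and independent of $\omega$. For $l\le n_i$ define
$$
G_{i,l}=\frac{\rho_i}{K_i}\sum_x\lambda_l(x,z_1^l),
$$
where $x$ runs over the segments of length $l$ in the files of class $i$. There are at most $K_in_i\le e^{\beta i}$ segments, and each $\lambda_l$ has mean one. Hence $\E[G_{i,l}]\le e^{-i}$. Put $G_{i,l}=0$ for $l>n_i$.

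We claim that there is $\delta\in(0,1)$ such that, for all small $s>0$ and all $i,l$,
\begin{equation}\label{eq:frac}
\E[G_{i,l}^s]\le3e^{-s\psi},\qquad \psi=lI+\delta(i+l).
\end{equation}
If $i\ge\psi$, this follows from Jensen's inequality. In case (a) that covers every $l\le n_i$, provided $\delta$ is small.

Now suppose $i<\psi$, in case (b) or (c). Then $i<l(I+\delta)/(1-\delta)$, so for small $\delta$ there are at most $e^{lH_1}$ segments. By Markov's inequality and a union bound, the probability that one of them has $\lambda_l>e^{lH_2}$ is at most $e^{-\xi l}$.

Consider the contribution to $G_{i,l}$ of the segments with $\lambda_l\le e^{lH_2}$. The function $\lambda_l$ is the density of a partner pair with respect to an independent pair. So by \eqref{eq:chernoff} this contribution has mean at most $e^{-i-2\xi l}$, and it exceeds $e^{-i-\xi l}$ with probability at most $e^{-\xi l}$. In case (b) we have $i\ge l(I-\xi/2)$, which gives $i+\xi l\ge\psi$ for small $\delta$. In case (c) a segment contributes only if it equals $z_1^l$. The contribution is therefore zero unless $\lambda_l(z_1^l,z_1^l)\le e^{lH_2}$, an event of probability at most $e^{-2\xi l}$.

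In both cases $\Pr(G_{i,l}>e^{-\psi})\le2e^{-\xi l}$. H\"older's inequality now gives
$$
\E[G_{i,l}^s]\le e^{-s\psi}+2e^{-si}e^{-(1-s)\xi l}.
$$
This proves \eqref{eq:frac} as soon as $(1-s)\xi\ge s(I+\delta)$.

As $s\downarrow0$, the R\'enyi divergence $-\frac1s\log\E[(\hat p_0/\hat p_1)(z_1)^s]$ tends to $\KL(\hat p_1,\hat p_0)>I$. We may therefore fix $s\in(0,1)$, independently of $i_0$, so that \eqref{eq:frac} holds and
$$\alpha=e^{sI}\,\E[(\hat p_0/\hat p_1)(z_1)^s]<1 .$$
Define
$$\Phi(\omega)=\sum_{i\ge i_0}\sum_{l\ge1}e^{slI}\,\E[G_{i,l}^s\mid\omega].$$
By \eqref{eq:frac}, $\E[\Phi]\to0$ as $i_0\to\infty$. For large $i_0$, then, $\Phi(\omega)\le(1-\alpha)/2$ with probability at least $1/2$. Fix such a library.

The item boundaries cut $\{1,\dots,m\}$ into consecutive parts. Expand $\hat P^\omega_m/\hat Q_m$ according to the lengths $l_1,\dots,l_j$ of these parts. Summing over the label and starting position in a part of length $l$ gives a factor of at most
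$$
U_l=1\{l=1\}\,\hat p_0/\hat p_1+\textstyle\sum_iG_{i,l},
$$
evaluated on the corresponding coordinates of $z$. This includes the first and last parts, because $G_{i,l}$ counts all starting positions and $\bar n\ge1$. The map $a\mapsto a^s$ is subadditive, and disjoint parts of $z$ are independent. Hence
\begin{align*}
e^{smI}\,\E\big[(\hat P^\omega_m/\hat Q_m)^s\mid\omega\big]
&\le\sum_{j\ge1}\Big(\sum_{l\ge1}e^{slI}\E[U_l^s\mid\omega]\Big)^j\\
&\le\sum_{j\ge1}(\alpha+\Phi(\omega))^j\le\frac2{1-\alpha}.
\end{align*}
Markov's inequality yields \eqref{eq:div}.
\end{proof}

\subsection{Unseen files imitate a change}
Write $i=i(\gamma)$, $n=n_i$ and $T=T_\gamma$. Let $S_t$ be the event that an item of the pre-change process ends at time $t-1$, and put
$$
Y_\gamma(\omega)=\frac1n\sum_{t=1}^n\PP^\omega_t(S_t,\ T<t+n).
$$
\begin{lem}\label{lem:imitate}
Every valid detector satisfies
$$
\E[Y_\gamma]\le\frac2{\gamma\rho_i}+\frac{(N+2n)\rho_i}{K_i}.
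$$
\end{lem}
\begin{proof}
All probabilities in this proof are averaged over the library. Fix $t\le n$. Generate the record up to time $t-1$, and independently choose a uniform label of class $i$.

The expected number of class $i$ items that meet $[1-N,t-1]$ is at most $(N+2n)\rho_i$. The chosen label is therefore one of theirs with probability at most $\chi=(N+2n)\rho_i/K_i$. Condition on all the labels, and suppose that it is not. The chosen file then has law $Q_n$ and is independent of the record. Continuing the record with this file gives the same law as a change at time $t$.

Let $E_t$ be the event that a class $i$ item starts at $t$. The event $T<t+n$ uses only observations up to time $t+n-1$, so
$$
\PP_\infty(E_t,\,T<t+n)\ge\rho_i\big(\PP_t(S_t,\,T<t+n)-\chi\big).
$$
The events $E_1,\dots,E_n$ are disjoint, since these items have length $n$. Summing over $t$ and applying \eqref{eq:valid} to each $P^\omega$ gives
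$$
2n/\gamma\ge\PP_\infty(T<2n)\ge n\rho_i(\E[Y_\gamma]-\chi),
$$
which is the claim.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}
By \eqref{eq:par2} there is $\eta'\in(0,\eta]$ with $(1-\eta')n_{i(\gamma)}\ge d(\gamma)$ for large $\gamma$. Using \eqref{eq:nbar}, choose $i_0$ so large that Lemma \ref{lem:div} applies and $1-1/\bar n\le\eta'^2/2$.

We have $1/\rho_i=n_ie^i$ and, for large $i$, $\rho_i/K_i\le2e^{-(1+\beta)i}$. By \eqref{eq:par1}, both terms in Lemma \ref{lem:imitate} are $O(\gamma^{-a})$ for some $a>0$. This is summable over powers of two, so along that sequence $Y_\gamma(\omega)\to0$ for almost every $\omega$. Choose such a library for which $P^\omega$ also has divergence at least $I$.

The event $S_t$ has probability $1/\bar n$. Hence, for each large $\gamma$ in the sequence, some $t\le n$ satisfies
$$
\PP^\omega_t(T<t+n)\le Y_\gamma(\omega)+1-1/\bar n\le\eta'^2 .
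$$
The theorem follows from \eqref{eq:markov}.
\hfill$\blacksquare$

\begin{cor}
Let $\X$ be finite, let $Q$ be i.i.d.\ with entropy $H>0$, and let $I>0$ and $N=\lceil\gamma^b\rceil$. Call a delay \emph{attainable} if some family of valid detectors achieves it, with probability tending to one, for each stationary $P$ with divergence at least $I$ under the Kronecker kernel. The best attainable delay is given by \eqref{eq:phases}, and Algorithm \ref{algo} attains it without knowing $Q$, $H$ or $I$.
\end{cor}
\begin{proof}
The upper bounds are $T\le\lceil\gamma\rceil$ and Theorem \ref{thm:upper}. The lower bounds are Proposition \ref{prop:short} and parts (c) and (a) of Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion}
Background data can replace both the model and the mixing assumptions in quickest change detection, and the amount required is a definite power of $\gamma$. Below $\gamma$ observations no change can be detected quickly. Above $\gamma^{1+H/I}$, a cumulative sum of recurrence times achieves the delay $L/I$ for every stationary background with divergence at least $I$.

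Two questions remain open. For smooth kernels and $1<b<1+H/I$, we have shown that the delay $L/I$ cannot be guaranteed, but we have not determined the optimal delay. Also, our results concern observations and not computation. The integral in Algorithm \ref{algo} would have to be approximated in practice, and we have not studied the cost of doing so.

\appendix
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

\begin{prop}[Barron \cite{barron}]\label{prop:barron}
Let $(z_i)$ be a stationary ergodic sequence in a standard Borel space. Suppose that $z_1^m$ has density $g_m$ with respect to $\nu^m$, where $\nu$ is a probability measure, and that $\frac1m\E[\log g_m(z_1^m)]$ is bounded. Then this sequence has a limit $h$, and $\frac1m\log g_m(z_1^m)\to h$ almost surely.
\end{prop}

\begin{prop}[Donsker-Varadhan formula]\label{prop:dv}
For probability measures $p,q$ on $\X^r$,
$$
\KL(q,p)=\sup_{v\in\V_r}\big(\E_q[v]-\log\E_p[e^v]\big).
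$$
\end{prop}
\begin{proof}
With the supremum over bounded measurable functions, this is \cite[Lemma 1.4.3]{dupuis}. Each such function is the limit in $L^1(p+q)$ of a uniformly bounded sequence in $\V_r$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:short}}
Concatenate independent cycles, each consisting of $N+n$ consecutive observations from $P$ followed by an independent block of $n$ observations from $Q$. Shift by a uniform phase to obtain a stationary law $P'$.

For each $t\in\{1,\dots,n\}$, a $Q$-block starts at $t$ with probability $1/(N+2n)$, and these events are disjoint. Given such an event, the record up to time $t+n-1$ has the same law as under $\PP_t$. Applying \eqref{eq:valid} to $P'$ gives
$$
\frac1{N+2n}\sum_{t=1}^n\PP_t(T<t+n)\le\frac{2n}\gamma .
$$
So some $t$ has $\PP_t(T<t+n)\le2(N+2n)/\gamma\to0$, and \eqref{eq:markov} finishes the proof.
\hfill$\blacksquare$

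\subsubsection*{Proof of Lemma \ref{lem:universal}}
For $v\in\V_r$ put $g=e^v/\int e^v\,d\nu^r$. For each phase $a\in\{1,\dots,r\}$, form the product of $g(z_i^{i+r-1})$ over $i=a,a+r,\dots$ with $i+r-1\le m$. This is a probability density with respect to $\nu^m$. Enumerate the triples $(r,v,a)$, and let $f_m$ be the mixture that gives weight $2^{-j}$ to the $j$th of these densities.

Fix $r$ and $v$. The largest of the $r$ log-densities is at least their average, so
$$
\log f_m(z_1^m)\ge\frac1r\sum_{i=1}^{m-r+1}\log g(z_i^{i+r-1})-O(1).
$$
By the ergodic theorem, $\liminf_m\frac1m\log f_m(z_1^m)\ge\frac1r\E[\log g(z_1^r)]$ almost surely. By Proposition \ref{prop:dv}, the supremum of the right side over $v$ is $\frac1r\E[\log\hat Q_r(z_1^r)]$. This tends to $h$ as $r\to\infty$.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{barron} A. R. Barron. The strong ergodic theorem for densities: generalized Shannon-McMillan-Breiman theorem. \emph{Ann. Probab.}, 13, 1985.
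\bibitem{chenmixing} H. Chen, A. Gupta, Y. Sun, and N. Shroff. Model-free change point detection for mixing processes. arXiv:2312.09197.
\bibitem{chentang} H. Chen, J. Tang, and A. Gupta. Change detection of Markov kernels with unknown pre and post change kernel. arXiv:2201.11722.
\bibitem{dk} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem{dupuis} P. Dupuis and R. S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{flynn} T. Flynn and S. Yoo. Change detection with the kernel cumulative sum algorithm. In \emph{IEEE Conf. on Decision and Control}, 2019. arXiv:1903.01661.
\bibitem{fuh} C.-D. Fuh. SPRT and CUSUM in hidden Markov models. \emph{Ann. Statist.}, 31, 2003.
\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012.
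\bibitem{hanverdu} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{jacob} T. Jacob and R. K. Bansal. Sequential change detection based on universal compression algorithms. In \emph{IEEE Int. Symp. on Information Theory}, 2008.
\bibitem{kac} M. Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53, 1947.
\bibitem{kalinke} F. Kalinke and S. Gavioli-Akilagun. Optimal online change detection via random Fourier features. arXiv:2505.17789.
\bibitem{lai} T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem{lorden} G. Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42, 1971.
\bibitem{malik} V. Malik and R. K. Bansal. Sequential change detection through empirical distribution and universal codes. arXiv preprint, 2021.
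\bibitem{mei} Y. Mei. Is average run length to false alarm always an informative criterion? \emph{Sequential Anal.}, 27, 2008.
\bibitem{moustakides} G. V. Moustakides. Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.}, 14, 1986.
\bibitem{ow} D. S. Ornstein and B. Weiss. Entropy and data compression schemes. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{page} E. S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{bryabko} B. Ryabko. Compression-based methods for nonparametric prediction and estimation of some characteristics of time series. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem{dryabko} D. Ryabko. Discrimination between B-processes is impossible. \emph{J. Theoret. Probab.}, 23, 2010.
\bibitem{shin} J. Shin, A. Ramdas, and A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. \emph{New England J. Statist. Data Sci.}, 2, 2024.
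\bibitem{wz89} A. D. Wyner and J. Ziv. Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression. \emph{IEEE Trans. Inform. Theory}, 35, 1989.
\bibitem{wz96} A. D. Wyner and J. Ziv. Classification with finite memory. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{zhang} Q. Zhang, Z. Sun, L. C. Herrera, and S. Zou. Data-driven quickest change detection in (hidden) Markov models. arXiv:2210.11988.
\bibitem{zm} J. Ziv and N. Merhav. A measure of relative entropy between individual sequences with application to universal classification. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\end{thebibliography}
\end{document}
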